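# A Short Proof and a Correction of the Optimality Theorem for Lyapunov-EXP4

Claude

*Autonomous unpublished manuscript*

***Abstract*—We revisit the optimality theorem of Beytur, Aydin, de Veciana and Vikalo for Lyapunov-EXP4 (Ly-EXP4), an offloading algorithm for hierarchical inference. The theorem consists of a finite-horizon inequality and an asymptotic bound deduced from it. We prove the inequality in a few lines, with its original constants, for every causal policy. The asymptotic bound, with the constant derived in the original paper, is false for the published algorithm: we construct an instance on which its regret is linear. Part of the theorem must therefore be corrected. After changing one line of the algorithm, we prove the whole theorem by two telescoping sums, with no analysis of queue moments. The corrected algorithm also meets the utilization constraint on every sample path, up to an $O(1/N)$ term over $N$ tasks.**

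***Index Terms*—Lyapunov optimization, hierarchical inference, exponential weights, apple tasting**

## I. Introduction

In hierarchical inference, a device classifies each task with a small model and then decides whether to pay for an accurate answer from a server. Ly-EXP4 [1] learns a confidence threshold for this decision under an average cost budget. A virtual queue sets the price of offloading, and exponential weights choose among $M$ thresholds.

The main theorem of [1] bounds the excess error rate after $N$ tasks by $B/V+R_{N,m'}/N+\epsilon_0$. Here $B$ depends only on the budget, $V$ is a tuning parameter, $R_{N,m'}$ is a regret and $\epsilon_0$ is a discretization error. An $O(\sqrt N)$ regret bound then removes the middle term in the limit.

The difficulty lies in that regret bound, and its proof has two gaps. First, a loss $l$ observed with probability $p$ has an importance-weighted estimate with second moment $l^2/p$, whereas [1, (63)] uses $l^2$. Second, the queue moment bound [1, Lemma 2] rests on an estimate, [1, (42)], that is argued only informally. We show that the regret bound is in fact false, and that a small change to the offloading probability both restores it and makes it easy to prove.

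### A. Related Work

The analysis in [1] combines drift-plus-penalty [2] and EXP4 [3] with exponential moment bounds for queues [4], [5]. Zhang et al. [6] give guarantees for a multi-layer variant that has uniform exploration and a different loss estimator. We know of no other proof of the theorem in [1], and of no earlier counterexample.

The ingredients of our short proof are known. Feedback that arrives under only one of two actions is called apple tasting [7]. Forced exploration gives square-root regret in that setting [8], and our regret calculation is closest to that for EXP4.AT by Raman et al. [9]. Forced offloading appears in hierarchical inference in [10]. Passing to the difference of the two losses is standard; see, e.g., [11].

Deterministic queue bounds, obtained by suspending the costly action at a large backlog, appear in Neely's work [12]. Wang et al. [13] obtain a horizon-independent queue bound for inference with unknown costs.

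### B. Contributions

- We prove the finite-horizon inequality of [1, Theorem 1] for every causal policy, including the published algorithm. This is a condensed form of the drift argument in [1], [2].
- For Ly-EXP4 with one line changed, we prove the regret bound and the whole theorem, with the same constant $B$. The complete proof is Appendices A and B. It invokes no outside result and needs neither strict feasibility nor a positive lower bound on costs.
- We prove that some change is necessary. The counterexample is longer, and the short proof does not depend on it.

## II. System Model

Task $n$ has a confidence $Z_n$, an offloading cost $X_n\in[0,1]$ and a local error indicator $Y_n\in\{0,1\}$. Merging the Poisson arrivals of the clients in [1] makes the triples $(Z_n,X_n,Y_n)$ independent and identically distributed. We allow any dependence within a triple.

A *causal policy* $\pi$ chooses $I_n\in\{0,1\}$ using $Z_n$, its past observations and independent randomness. If $I_n=1$, the task is offloaded and classified correctly, and $(X_n,Y_n)$ is revealed.

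### A. Problem Formulation

Let $b>0$ be the budget per task, written $\gamma/\lambda$ in [1], and let $B=(1+b^2)/2$. The error rate of $\pi$ is

$$A_N(\pi)=\frac1N\sum_{n=1}^N\mathbb E[Y_n(1-I_n)].$$

The threshold policy $\pi_\theta$ offloads when $Z_n<\theta$. It is *feasible* if $\mathbb E[X_n\mathbb I\{Z_n<\theta\}]\le b$. Let $\theta^*$ minimize the error rate among feasible thresholds.

The learner has $M\ge2$ experts. Expert $m$ has threshold $\theta_m$ and advises $I_{n,m}=\mathbb I\{Z_n<\theta_m\}$. We state the discretization assumption in the form used in [1, Appendix C].

**Assumption 1.** *There is a feasible expert, and the best one, $m'$, satisfies $A_N(\pi_{\theta_{m'}})\le A_N(\pi_{\theta^*})+\epsilon_0$.*

## III. Threshold Offloading using Guarded Ly-EXP4

### A. Virtual Queue and Regret

Fix $V>0$. Each causal policy drives the queue

$$Q_1=0,\qquad Q_{n+1}=\max\{Q_n+I_nX_n-b,\,0\}.$$

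The net cost of offloading task $n$ is $c_n=Q_nX_n/V-Y_n$. In this notation, the losses and regret of [1] are

$$L_n=Y_n+I_nc_n,\qquad L_{n,m}=Y_n+I_{n,m}c_n,\qquad R_{N,m}=\mathbb E\sum_{n=1}^N(L_n-L_{n,m}).$$

### B. The Algorithm and Its Optimality

**Algorithm 1** (Ly-EXP4, published and guarded). Fix $\eta>0$ and set $w_{1,m}=1/M$. For each task $n$:

1. Observe $Z_n$ and compute $p_n=\sum_m w_{n,m}I_{n,m}$.
2. Offload with probability $\bar p_n$, specified below.
3. Set $\hat L_{n,m}=L_{n,m}/\bar p_n$ if $I_n=1$, and $\hat L_{n,m}=0$ otherwise.
4. Set $w_{n+1,m}\propto w_{n,m}e^{-\eta\hat L_{n,m}}$, normalized to sum to one, and update the queue.

The *published* algorithm uses $\bar p_n=p_n$. The *guarded* algorithm has a parameter $\kappa\ge1$ and uses

$$\bar p_n=O_n\min\{1,\max\{p_n,\eta\}\},\qquad O_n=\mathbb I\{Q_n\le\kappa V\}.\tag{1}$$

The two rules agree whenever $p_n\ge\eta$ and $Q_n\le\kappa V$.

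The analysis in [1] assumes $X_n\ge x_{\min}>0$ and tunes $\eta$ using $x_{\min}$. In that setting one may take $\kappa=1/x_{\min}$. The factor $O_n$ then blocks only offloads that are certain to increase the loss.

**Proposition 1** (Regret). *Let $\zeta=4\kappa^2$. For every expert $m$, the guarded algorithm satisfies*

$$\mathbb E\sum_{n=1}^N O_n(L_n-L_{n,m})\le\frac{\log M}{\eta}+\frac{\eta N}{2}\zeta.\tag{2}$$

*If $X_n\ge1/\kappa$ almost surely, the same bound holds for $R_{N,m}$.*

Appendix A contains the proof.

**Theorem 1** (Optimality). *Let Assumption 1 hold.*

*(a) Every causal policy $\pi$, including the published Ly-EXP4, satisfies*

$$A_N(\pi)-A_N(\pi_{\theta^*})\le\frac BV+\frac{R_{N,m'}}N+\epsilon_0.\tag{3}$$

*(b) Let $\pi$ be the guarded algorithm with $\zeta=4\kappa^2$ and $\eta=\sqrt{2\log M/(N\zeta)}$. Suppose that $X_n\ge1/\kappa$ almost surely, or that $\kappa\ge1/b$. Then*

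$$A_N(\pi)-A_N(\pi_{\theta^*})\le\frac BV+\sqrt{\frac{2\zeta\log M}{N}}+\epsilon_0,\tag{4}$$

*and hence*

$$\limsup_{N\to\infty}\,[A_N(\pi)-A_N(\pi_{\theta^*})]\le\frac BV+\epsilon_0.\tag{5}$$

*Moreover, $\frac1N\sum_{n\le N}I_nX_n\le b+(\kappa V+1)/N$ on every sample path.*

Appendix B contains the proof. Inequality (3) is [1, (27)], and (5) is [1, (28)] with its constant written out. If the theorem of [1] is read as taking the regret bound as a hypothesis, part (a) proves all of it. Part (b) removes that hypothesis.

## IV. Failure of the Published Algorithm

**Theorem 2** (Counterexample). *For every $V>0$ there is an instance with $b=1/2$, costs bounded away from zero, uniformly spaced thresholds and $\epsilon_0=0$, with the following property. For every constant $\zeta>0$, the published Ly-EXP4 with $\eta=\sqrt{2\log M/(N\zeta)}$ satisfies*

$$\liminf_{N\to\infty}\,[A_N(\pi)-A_N(\pi_{\theta^*})]>10^{-5}.$$

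Appendix C contains the proof. For $V\ge10^5$ this contradicts (5). By (3), the regret on that fixed instance is linear in $N$, so [1, Proposition 1] fails for every choice of $\zeta$.

The mechanism is as follows. An infeasible expert loses almost all its weight, until one heavily weighted observation makes it dominant. The resulting overload raises the price so far that the optimal experts become negligible. The infeasible expert then disappears as well, and the algorithm stops observing the tasks that would let it recover.

The instance depends on $V$. Theorem 2 therefore excludes every bound $C/V+\epsilon_0$ in which $C$ depends only on the budget, as $B$ does. We do not decide whether such a bound holds for the published algorithm when $C$ may depend on the entire instance.

## V. Conclusion

The finite-horizon part of the Ly-EXP4 theorem is a property of the virtual queue alone. The asymptotic part requires a change to the algorithm. With rule (1), both parts follow by telescoping the squared queue length and the logarithm of one expert's weight.

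## Appendix

### A. Proof of Proposition 1

When $O_n=1$ we have $-1\le c_n\le\kappa$. This gives (2) at once if $\eta>1$, so let $\eta\le1$.

Put $\hat c_n=c_n/\bar p_n$ if $I_n=1$, and $\hat c_n=0$ otherwise. The term $Y_n$ in $L_{n,m}$ is common to all experts and cancels on normalizing, so

$$\frac{w_{n+1,m}}{w_{n,m}}=\frac{e^{-\eta I_{n,m}\hat c_n}}{1+p_n(e^{-\eta\hat c_n}-1)}.\tag{6}$$

By (1), $\eta\hat c_n\ge-1$. Using $\log(1+t)\le t$, and $e^{-t}\le1-t+t^2$ for $t\ge-1$, we get

$$(p_n-I_{n,m})\hat c_n\le\frac1\eta\log\frac{w_{n+1,m}}{w_{n,m}}+\eta p_n\hat c_n^2.$$

Let $\mathbb E_n$ denote expectation given the past and $(Z_n,X_n,Y_n)$. If $O_n=1$, then

$$\mathbb E_n\hat c_n=c_n,\qquad p_n\mathbb E_n\hat c_n^2=\frac{p_n}{\bar p_n}c_n^2\le\kappa^2,\qquad|\mathbb E_nI_n-p_n|\le\eta.$$

Since $L_n-L_{n,m}=(I_n-I_{n,m})c_n$, it follows that

$$\mathbb E_n[O_n(L_n-L_{n,m})]\le\frac1\eta\,\mathbb E_n\log\frac{w_{n+1,m}}{w_{n,m}}+\eta(\kappa^2+\kappa).$$

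This also holds if $O_n=0$, because the weights then do not move. Take expectations and sum over $n$. As $w_{N+1,m}/w_{1,m}\le M$ and $\kappa^2+\kappa\le\zeta/2$, we obtain (2).

Finally, suppose $X_n\ge1/\kappa$. A round with $O_n=0$ has $I_n=0$ and $c_n\ge0$, so $L_n\le L_{n,m}$. ∎

### B. Proof of Theorem 1

Squaring the queue update gives $Q_{n+1}^2\le Q_n^2+2Q_n(I_nX_n-b)+2B$. Summing yields $\sum_{n\le N}Q_n(b-I_nX_n)\le NB$. By the definition of the losses,

$$Y_n(I_{n,m'}-I_n)=L_n-L_{n,m'}+\frac{Q_n}V(I_{n,m'}X_n-b)+\frac{Q_n}V(b-I_nX_n).$$

Averaging and using Assumption 1,

$$A_N(\pi)-A_N(\pi_{\theta^*})\le\frac BV+\epsilon_0+\frac1N\sum_{n=1}^N\mathbb E\Big[L_n-L_{n,m'}+\frac{Q_n}V(I_{n,m'}X_n-b)\Big].\tag{7}$$

Task $n$ is independent of $Q_n$ and $m'$ is feasible. Hence the last term in the bracket has nonpositive mean given $Q_n$, which proves (a).

If $X_n\ge1/\kappa$, then (4) follows from (3) and Proposition 1. If instead $\kappa\ge1/b$, then on rounds with $O_n=0$ the bracket in (7) equals $I_{n,m'}Y_n-bQ_n/V\le0$. On the other rounds we drop the last term as before and apply (2), which again gives (4).

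The queue rises by at most one per round, and only when $Q_n\le\kappa V$. Therefore $\sum_{n\le N}(I_nX_n-b)\le Q_{N+1}\le\kappa V+1$. ∎

### C. Proof of Theorem 2

**Queueing facts.** Let $W_1=0$ and $W_{n+1}=\max\{W_n+\Delta_n,0\}$, where the $\Delta_n\in[-1,1]$ are i.i.d. with negative mean. We use the following standard facts [14].

- The stationary law has an exponential tail and stochastically dominates each $W_n$.
- The process regenerates at zero. The strong law therefore holds for functions of $W_n$ and the current input that grow at most linearly in $W_n$.
- The stationary mean is $\sum_{k\ge1}\mathbb E(\Delta_1+\dots+\Delta_k)^+/k$.

By Hoeffding's inequality, this mean is continuous in the law of $\Delta_n$. By Fatou's lemma and the central limit theorem, it diverges as that law approaches a nondegenerate law of mean zero.

**The instance.** Let $\theta_m=m/M$, and let $Y_n$ be an independent fair coin. Put $\beta=10^{-5}$ and $\alpha=1/2+\delta-2\beta$. The parameters $0<\delta\le\beta/2$, $0<x<\delta/\alpha$, $0<\xi\le1$ and $M$ are fixed below. Each row of the table is a client with its own task class.

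| Task | Probability | $Z_n$ | $X_n$ |
|---|---|---|---|
| type 1 | $1/2-\delta$ | $1/(2M)$ | $1$ |
| type 2 | $\alpha$ | $3/(2M)$ | $x$ |
| type 3, heavy | $\beta$ | $1-1/(2M)$ | $1$ |
| type 3, light | $\beta$ | $1-1/(2M)$ | $\xi$ |

Expert $1$ offloads type 1 only. The *middle* experts $2,\dots,M-1$ offload types 1 and 2 and are feasible. Expert $M$ offloads everything and is infeasible. Thus the middle experts are optimal, $\epsilon_0=0$ and $A_N(\pi_{\theta^*})=\beta$.

Write $I_n=\mathbb I\{U_n\le p_n\}$ with independent uniform $U_n$, and let the process continue past time $N$. Let $u_n$ and $v_n$ be the sums of $\eta\hat c_t=\eta I_tc_t/p_t$ over tasks $t<n$ of types 2 and 3, respectively. By (6), expert $1$, the middle experts together, and expert $M$ have weights in the ratio

$$1\;:\;(M-2)e^{-u_n}\;:\;e^{-u_n-v_n}.$$

Put $r_n=w_{n,M}$ and $z_n=\eta(M-2)e^{v_n}$. We always have $p_n\ge r_n$ and $r_n\le\min\{\eta/z_n,\,e^{-u_n-v_n}\}$.

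**The constants.** Let $Q^{a,a'}$ be the queue that offloads type 1 always, type 2 when $U_n\le a$, and type 3 when $U_n\le a'$, charging cost $1$ for every type 3 offload. Let $Vq(a,a')$ be its stationary mean. It depends on neither $M$ nor $\xi$.

Choose $\delta$ so that $\beta q(0,0)\ge2$. By the intermediate value theorem, choose $x$ so that $xq(1,0)=1/2-x/1000$. Put $Q^-=Q^{1-\rho,0}$ and $Q^+=Q^{1,\rho}$. As $\rho\to0$, the stationary means of

$$\mathbb I\{U_n\le1-\rho\}\frac{xQ_n^-}V-\frac{Y_n}{1-\rho}\quad\text{and}\quad\frac{xQ_n^+}{V(1-\rho)}-\mathbb I\{U_n\le1-\rho\}Y_n\tag{8}$$

both tend to $-x/1000$. Fix $0<\rho\le1/4$ so that both lie in $(-x/500,0)$ and $Q^+$ has drift $-d<0$. Let $C$ be the stationary mean of $4(1+Q^{0,0}/V)^2$, and set

$$M=2+\lceil e/\rho\rceil,\qquad K_0=10/d,\qquad C_1=8V/x,\qquad C_2=14+40CC_1,$$

$$K=720\beta(C_2+1)/x\ge24,\qquad\xi=\min\{1,V/(8KK_0)\}.$$

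The instance is now fixed. Let $N\to\infty$ and put $\ell=\log(1/\eta)$, noting that $N=\Theta(\eta^{-2})$. "With high probability" means with probability $1-o(1)$, and random $o(\cdot)$ terms are understood in probability.

**A drift estimate.** Start a copy $Q^0$ of $Q^{0,0}$ from zero at a stopping time $s$. Type 1 is always offloaded, so $c_t\ge c_t^0:=Q_t^0X_t/V-Y_t$.

Consider either $v$, with $J_t$ the indicator of type 3, or $u+v$, with $J_t$ the indicator of types 2 and 3. Its increments from time $s$ on dominate those of $F+G$, where

$$F_n=\eta\sum_{s\le t<n}J_tc_t^0,\qquad G_n=\eta\sum_{s\le t<n}\Big(\frac{I_t}{p_t}-1\Big)J_tc_t^0.$$

By the strong law, $F_{s+j}=\eta(\mu j+o(j))$ with $\mu\ge\beta q(0,0)-1/2>1$. The law of $F_{s+\cdot}/\eta$ does not depend on $N$.

The process $G$ is a martingale. Let $\sigma\le s+T/\eta$ be a stopping time with $r_t\ge\eta/\Lambda$ for $s\le t<\sigma$. Doob's inequality gives, conditionally on the past at $s$,

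$$\mathbb E\max_{s\le n\le\sigma}G_n^2\le4\eta^2\,\mathbb E\sum_{s\le t<\sigma}\frac{(c_t^0)^2}{p_t}\le CT\Lambda.\tag{9}$$

**Step 1: the middle experts dominate at first.** Call $n$ *calm* if $u_t\le1$ and $v_t\ge-1$ for all $t\le n$. At a calm time, experts $1$ and $M$ each have weight at most $\rho$. Consequently

$$Q_n^-\le Q_n\le Q_n^+,\qquad\frac{\eta}{2z_n}\le r_n\le\frac\eta{z_n},$$

and on a type 2 task $\hat c_n$ lies between the two quantities in (8). By the strong law and the exponential tail, with high probability

$$-1-\frac{x\eta n}{500}\le u_{n+1}\le1\ \text{ for all calm }n,\qquad\max_{n\le N}Q_n^+\le\ell^2.\tag{10}$$

**Step 2: expert $M$ becomes rare.** Let $\tau$ be the first $n$ such that $r_n\le\eta/\sqrt\ell$, or $n$ is not calm, or $n>2\ell/\eta$. Apply the drift estimate to $v$ with $s=1$.

By (9), $\max_{n\le\tau}|G_n|=o(\ell)$. Before $\tau$, and until $v$ first exceeds $\ell/2$, we also have $r_t\ge\sqrt\eta/(2M)$. On that initial interval, (9) gives $\max|G_n|=o(1)$. Moreover $\inf F\ge-o(1)$, and $F$ decreases by at most $o(\ell)$ on any subinterval of $[1,\tau]$.

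Hence, up to time $\tau$, we have $v\ge-o(1)$ until $v$ exceeds $\ell/2$, and $v\ge\ell/2-o(\ell)$ afterwards. Together with (10), this shows that $\tau$ is calm with high probability. If $\tau>2\ell/\eta$, then $v_\tau\ge2\ell-o(\ell)$, so $r_\tau\le\eta/\sqrt\ell$ in this case too.

For an upper bound on $z_\tau$, note that $z_{\tau-1}\le\sqrt\ell$ and

$$\mathbb E\sum_{t<\tau}(v_{t+1}-v_t)^2\le\eta\sqrt\ell\sum_{t\le2\ell/\eta}\mathbb E(1+Q_t^+/V)^2=O(\ell^{3/2}).$$

The last increment of $v$ is therefore $o(\ell)$. With high probability, $\tau$ is calm and $\sqrt\ell/2\le z_\tau\le\eta^{-1/2}$.

**Step 3: one observation makes expert $M$ dominant.** Let $s$ be a calm stopping time with $Q_s^+\le\ell^2$ and $z:=z_s\in[1,\eta^{-1/2}]$. Let $\nu\ge s$ be the first type 3 task with $U_\nu\le\eta/z$. Its waiting time is geometric with parameter $h=2\beta\eta/z$, and $v$ is constant on $[s,\nu]$. Conditionally on the past at $s$:

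- The event $\nu-s\ge2/h$ has probability $e^{-2}+o(1)$.
- Task $\nu-1$ fails to be of type 1 with probability $1/2+\delta+o(1)$.
- The event that $\nu-s<2/h$ and $Q_\nu^+>K_0$ has probability at most $(h/K_0)\sum_{j<2/h}\mathbb EQ_{s+j}^+\le1/10+o(1)$. The last inequality follows by summing $\mathbb E[(Q_{t+1}^+)^2-(Q_t^+)^2]\le1-2d\,\mathbb EQ_t^+$.

With probability at least $1/4$, none of these occurs. Independently, for a prescribed $y\in\{0,1\}$, with probability $1/8$ task $\nu$ is light, $Y_\nu=y$ and $U_\nu\le\eta/(2z)$. Call the intersection a *success*. It has conditional probability at least $1/32$.

On a success and (10), time $\nu$ is calm, task $\nu$ is offloaded, and $1/2\le Q_\nu\le K_0$. The increment of $v$ is then $c_\nu$ times a factor in $[z,2z]$.

If $z_\tau<K\ell$, first require a success with $y=0$. It raises $v$ by between $\xi\sqrt\ell/(4V)$ and $\ell/4$. In either case we reach a calm time with $K\ell\le z\le\eta^{-1/2}$, and thus with $0\le v\le3\ell/2$.

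Now require a success with $y=1$. Then $c_\nu\in[-1,-1/2]$, so at $n_1=\nu+1$ we have $D:=-v_{n_1}\in[z/4,2z]$. Also $n_1\le3z/(\beta\eta)\le12D/(\beta\eta)=o(N)$. By (10), with probability at least $32^{-2}-o(1)$,

$$\frac{K\ell}4\le D\le2\eta^{-1/2},\qquad-\frac{xD}{40\beta}\le u_{n_1}\le1,\qquad Q_{n_1}\le K_0+1.\tag{11}$$

**Step 4: the overload suppresses the middle experts.** Condition on a history satisfying (11). Let $n_2$ be the first time after $n_1$ with $\max\{v,u+v\}>-5\ell$.

On $[n_1,n_2)$ we have $1-r_t\le M\eta^5$. With high probability, every task in this interval up to time $N$ is offloaded. Replacing $1/p_t$ by $1$ there changes $u$ and $v$ by $O(N^2\eta^6)=o(1)$.

When everything is offloaded, the queue has drift $d'>0$, so $Q_{n_1+j}=d'j+o(j)$. Put

$$\phi=\frac{\alpha x}{\alpha x+\beta+\beta\xi}\ge\frac x{9\beta},\qquad H_j=\frac{\eta d'(\alpha x+\beta+\beta\xi)}{2V}\,j^2.$$

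The strong law and summation by parts give

$$u_{n_1+j}=u_{n_1}+\phi H_j+o(D),\qquad v_{n_1+j}=-D+(1-\phi)H_j+o(D),$$

uniformly while $n_1+j\le n_2$ and $H_j\le2D$.

By (11), $u_{n_1}\ge-\phi D/4$. Since $u+v<0$ before $n_2$ and the increments of $H_j$ are $o(D)$, we get $H_{n_2-n_1}\le(1+\phi/4)D+o(D)$. Thus, with high probability, $n_2=o(N)$ and

$$v_{n_2}\le-\phi D/2\le-10(C_2+1)\ell.$$

The stop at $n_2$ was therefore caused by $u+v$, so

$$u_{n_2}+v_{n_2}>-5\ell,\qquad u_{n_2}>(10C_2+5)\ell.$$

**Step 5: learning stops.** Let $\sigma$ be the first time from $n_2$ on with $r_\sigma\le\eta/(C_1\ell)$, capped at $n_2+\lfloor C_2\ell/\eta\rfloor$. Apply the drift estimate to $u+v$ with $s=n_2$.

By (9), $\max|G|\le C_2\ell/2$ with probability at least $1-4CC_1/C_2\ge0.9$. If this holds and the cap is reached, then outside an event of probability $o(1)$ we have $u_\sigma+v_\sigma\ge(C_2/2-5)\ell\ge2\ell$. In that case $r_\sigma\le\eta^2$.

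The total decrease of $u$ over this interval is at most $\eta\sum I_t/p_t$, whose mean is at most $C_2\ell$. By Markov's inequality, it is at most $10C_2\ell$ with probability at least $0.9$. So, with conditional probability at least $0.8-o(1)$,

$$r_\sigma\le\eta/(C_1\ell),\qquad u_\sigma\ge5\ell.$$

Experts $2,\dots,M$ then have total weight at most $2\eta/(C_1\ell)$.

The weights stay fixed until the next offload of type 2 or 3. That task has type 2 with probability at least $\alpha/(\alpha+2\beta)$. Independently, it has $Y=0$ with probability $1/2$, and it follows a type 1 task with probability $1/2-\delta+o(1)$. All three occur with probability at least $1/5$.

In that case $c\ge x/(2V)$, so $u$ rises by at least $xC_1\ell/(4V)=2\ell$. The total weight of experts $2,\dots,M$ falls to $o(\eta^3)$. Since $N\eta^3\to0$, with high probability no further task of type 2 or 3 is offloaded by time $N$.

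**Conclusion.** With probability at least $32^{-2}\cdot0.8\cdot0.2-o(1)=1/6400-o(1)$, only $o(N)$ tasks of types 2 and 3 are offloaded by time $N$. By the law of large numbers, at least $N/4-o(N)$ tasks of these types have $Y_n=1$. Hence

$$\liminf_{N\to\infty}\,[A_N(\pi)-A_N(\pi_{\theta^*})]\ge\frac1{25600}-\beta>10^{-5}.\qquad∎$$
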